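# On Approximating Optimal Weighted Lobbying Additively, with Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the optimal weighted lobbying problem, an outside actor buys voters, each at his or her own price, so as to win all of $n$ referenda as cheaply as possible. Erdélyi et al. [EHRS07] obtained a logarithmic approximation ratio for this problem and asked whether one can do better. We give a deterministic polynomial-time algorithm that pays at most $\mathrm{OPT}+2\sqrt{\mu\lambda\,\mathrm{OPT}}+2\mu\lambda$, where $\mu$ is the mean price of a voter and $\lambda=1+\ln n$. Its ratio thus tends to one as $\mathrm{OPT}/(\mu\lambda)$ grows. For unit prices, the coefficient of the square root drops to $\sqrt2$, and we obtain a quasipolynomial-time approximation scheme. A second algorithm has ratio $\ln n-\ln\ln n-C$ for arbitrary prices, for each fixed $C$ and all sufficiently large $n$.

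We also prove that neither coefficient of the square root can be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Furthermore, under the randomized Exponential Time Hypothesis, we determine for every fixed $\kappa>0$ the best price that a polynomial-time algorithm can guarantee when $\mathrm{OPT}\le\kappa\mu\ln n$. Our first algorithm attains it up to a factor of $1+o(1)$.

## 1 Introduction

Computational hardness is often proposed as a shield against attempts to influence a vote. Such a shield is of limited use if a nearly optimal attack is easy to find, and so it matters how well these attacks can be approximated. We study this question for lobbying in multiple referenda. In the model of Christian et al. [CFRS07], $m$ voters vote Yes or No on $n$ referenda, and an actor called The Lobby buys voters until every referendum goes its way. In the weighted version, each voter has a price and The Lobby minimizes its expenditure.

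Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07, Theorem 2.2] showed that a greedy algorithm approximates the weighted problem within $1+\ln D_0$, where $D_0\le n\lceil(m+1)/2\rceil$ is the total number of votes that must be changed. They showed that this analysis is essentially tight, and left open whether other algorithms do better. Since lobbying is a set multicover problem, the ratio is also at most the harmonic number of the largest set size [Dob82, RV98], and hence at most $1+\ln n$. For unit prices, Bredereck et al. [BCH+14] gave another logarithmic-factor greedy algorithm. They also proved the problem LOGSNP-complete when each referendum lacks only a constant number of votes, a case closely related to the dense set cover problem of Karpinski and Zelikovsky [KZ98]. For general covering programs, randomized rounding gives ratios near one when *every* demand is large; see [KY05, CHS15]. Additive errors of square-root order are known for a different problem, bribery under scoring rules, by work of Keller, Hassidim, and Hazon [KHH19].

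We replace the logarithmic factor by an additive error, with no assumption on the prices or on the margins of the referenda. If $\mu$ is the mean price and $\lambda=1+\ln n$, our algorithm has ratio at most
$$1+2\sqrt{\mu\lambda/\mathrm{OPT}}+2\mu\lambda/\mathrm{OPT}.$$
This is $o(\log n)$ when $\mathrm{OPT}=\omega(\mu)$, constant when $\mathrm{OPT}=\Omega(\mu\log n)$, and $1+o(1)$ when $\mathrm{OPT}=\omega(\mu\log n)$. The greedy algorithm of [EHRS07] has ratio $\Omega(\log n)$ in all three ranges, even for unit prices. Our full guarantee is an explicit function of the optimum, the mean price, the least price, and $n$. Under the complexity assumptions named in the abstract, we show that it is optimal both for budgets of order $\mu\log n$ and in its leading error term for large optima.

This guarantee is of no help when the optimum is smaller than the mean price. To cover that case, we extend to lobbying a set cover tradeoff of Cygan et al. [CKPW08], which gives the ratio $\ln n-\ln\ln n-C$ for large $n$.

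Section 2 presents the algorithms, and Section 3 proves the lower bounds. Appendix A provides the facts about projection games that we use, and Appendix B proves a binomial tail estimate.

## 2 Approximating Optimal Weighted Lobbying Additively

### 2.1 The Problem and its Threshold Function

An instance of Optimal-Weighted-Lobbying is an $m\times n$ 0-1 matrix together with nonnegative rational prices $p_1,\dots,p_m$ for its rows, the voters. As in [EHRS07], we may assume that The Lobby wants a strict majority of ones in every column. Let $N_j$ be the set of voters with a zero in column $j$. The *deficit* of this column is $d_j=\max\{0,|N_j|-\lceil m/2\rceil+1\}$. After a set $X$ of voters has been bought, the deficit is
$$d_j(X)=\max\{0,\ d_j-|X\cap N_j|\}.$$
We call $X$ *successful* if all $d_j(X)$ vanish, and OPT is the least price of a successful set. What distinguishes lobbying from general covering is that
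$$d_j(X)>0\quad\text{implies}\quad|N_j\setminus X|\ge m/2.\tag{1}$$

Let $\mu=\frac1m\sum_ip_i$, which we assume to be positive. For $r\in[0,1]$, an instance is *$r$-balanced* if every price is at least $r\mu$. All instances are $0$-balanced, and unit-price instances are $1$-balanced.

Throughout this section, $x$ is an optimal solution of the linear program
$$\min\Big\{\sum_ip_ix_i\ :\ x\in[0,1]^m,\ \sum_{i\in N_j}x_i\ge d_j\text{ for all }j\Big\},$$
and $\mathrm{LP}\le\mathrm{OPT}$ is its value.

Let $\psi(y)=(1-e^{-y})/y$, with $\psi(0)=1$. This function is decreasing. For $z>0$, put
$$s(z)=\ln\frac2{1+e^{-z}},\qquad A_r(z)=\frac{\psi(r\,s(z))}{\psi(z)},\qquad\theta_r(z)=\frac{1-e^{-r\,s(z)}}{1-e^{-z}}.$$
Note that $A_r(z)=z\,\theta_r(z)/(r\,s(z))$ for $r>0$. The *threshold function* and the associated ratio are
$$T_r(k,\lambda)=\inf_{z>0}\Big(kA_r(z)+\frac{\lambda}{s(z)}\Big),\qquad R_r(\kappa)=T_r(1,1/\kappa).$$
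The function $T_r$ is nondecreasing in both arguments and is homogeneous of degree one. Table 1 gives some values of $R_r$.

| | $\kappa=1$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| $R_0(\kappa)$ (arbitrary prices) | 3.96 | 1.72 | 1.21 |
| $R_1(\kappa)$ (unit prices) | 3.52 | 1.55 | 1.15 |

Table 1: Rounded values of the threshold ratio

**Lemma 2.1** *Let $r\in[0,1]$, $k\ge0$, and $\lambda>0$.*

1. *$A_r$ is nondecreasing and is at least $1$. The function $\theta_r$ takes values in $[r/2,1/2]$ and tends to $r/2$ as $z\to0$.*
2. *$k+\lambda/\ln2\le T_r(k,\lambda)\le k+2\sqrt{k\lambda}+2\lambda$, and $T_1(k,\lambda)\le k+\sqrt{2k\lambda}+2\lambda$.*
3. *$T_r(k,\lambda)=k+(1+o(1))\sqrt{(4-2r)k\lambda}$ as $k/\lambda\to\infty$.*

**Proof.** The function $s$ is increasing and concave, maps $(0,\infty)$ onto $(0,\ln2)$, and satisfies $s(z)\le z/2$. Hence $A_r\ge1$, and $z/s(z)$ is nondecreasing. With $y=1-e^{-s(z)}$, we have $\theta_r(z)=(1-(1-y)^r)/(2y)$. The numerator is convex in $y$, vanishes at $0$ with slope $r$, and is at most $y$. So $\theta_r$ is nondecreasing and has the stated range and limit. It follows that $A_r$ is nondecreasing for $r>0$, and so is $A_0=1/\psi$.

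The lower bound in part 2 is now immediate. For the first upper bound, put $y=e^z-1$. The inequality $z\le\sinh z$ gives $A_r(z)\le1/\psi(z)\le1+y/2$. The inequality $s(z)\ge(1-e^{-z})/2$ gives $1/s(z)\le2+2/y$. Now minimize over $y$.

For the second upper bound, note that $A_1(z)=z/(2s(z))$ and $s(z)=z/2-\ln\cosh(z/2)\ge z/2-z^2/8$. Let $u>0$ solve $u^2=2\lambda(k+u)$, and take $z=2u/(k+u)$. Then $(k+u)s(z)\ge kz/2+\lambda$. Thus $T_1(k,\lambda)\le k+u$, and $u=\lambda+\sqrt{\lambda^2+2k\lambda}\le2\lambda+\sqrt{2k\lambda}$.

For part 3, we have $A_r(z)=1+(2-r)z/4+O(z^2)$ and $1/s(z)=2/z+O(1)$ as $z\to0$. Since $A_r$ is nondecreasing, any $z$ bounded away from zero gives a value of $k+\Omega(k)$, and so only $z=o(1)$ matters. The minimum of $k(2-r)z/4+2\lambda/z$ is $\sqrt{(4-2r)k\lambda}$. ❑

### 2.2 A Rounding Algorithm with a Greedy Finish

Our algorithm rounds $x$ and then buys further voters greedily, giving each column a weight that is exponential in its deficit. Both phases use pessimistic estimators in the manner of Raghavan [Rag88] and Young [You95]. To obtain the exact threshold, we put the money spent into the exponent as well.

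For a positive function $G$ on sets of voters and for $q\in[0,1]^m$, let $\overline G(q)$ be the expectation of $G$ on a set that contains each voter $i$ independently with probability $q_i$. Given $a_1,\dots,a_m\ge0$, the procedure $\mathrm{Round}(G,q,a)$ works as follows. For $i=1,\dots,m$ in turn, it resets $q_i$ to whichever of $0$ and $1$ minimizes $a_iq_i+\ln\overline G(q)$. It then returns $Y=\{i:q_i=1\}$.

**Lemma 2.2** *In terms of the initial vector $q$, the set $Y$ satisfies*
$$\sum_{i\in Y}a_i+\ln G(Y)\le\ln\overline G(q)-\sum_{i=1}^m\ln\big(1-q_i(1-e^{-a_i})\big).$$

**Proof.** In step $i$, let $G_0$ and $G_1$ be the values of $\overline G$ under the two choices. The value before the step is
$$(1-q_i)G_0+q_iG_1\ \ge\ (1-q_i+q_ie^{-a_i})\min\{G_0,\,e^{a_i}G_1\}.$$
Take logarithms and sum over $i$. ❑

We will bound the last sum in Lemma 2.2 by the following consequence of the convexity of the exponential function:
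$$-\ln\big(1-\theta(1-e^{-y})\big)\le\theta y\qquad(0\le\theta\le1,\ y\ge0).\tag{2}$$

Figure 1 shows the algorithm for a given parameter $z>0$. It uses the two potentials
$$G(X)=1+\sum_{j=1}^ne^{z(d_j-|X\cap N_j|)},\qquad\Phi(X)=\max\Big\{1,\sum_{j:\,d_j(X)>0}e^{z\,d_j(X)}\Big\}.$$
Clearly, $1\le\Phi\le G$.

> 1. **Input:** An instance and a number $z>0$.
> 2. **Initialize:** Compute $x$. For each $i$, let $a_i\leftarrow s(z)p_i/\mu$. Let $q_i\leftarrow(1-e^{-zx_i})/(1-e^{-z})$ if $a_i\le z$, and let $q_i\leftarrow0$ otherwise.
> 3. **Round:** $Y\leftarrow\mathrm{Round}(G,q,a)$ and $X\leftarrow Y$.
> 4. **While $X$ is not successful do:** Add to $X$ a voter $i\notin X$ that minimizes $a_i+\ln\Phi(X\cup\{i\})$.
> 5. **Output:** $X$.

Figure 1: Two-phase algorithm for Optimal-Weighted-Lobbying

**Lemma 2.3** *Each voter $i$ chosen in step 4 satisfies $a_i+\ln\Phi(X\cup\{i\})\le\ln\Phi(X)$.*

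**Proof.** Let $J\neq\emptyset$ be the set of columns with $d_j(X)>0$. Then $\Phi(X)=\sum_{j\in J}e^{zd_j(X)}$. For every voter $i$, we have $\Phi(X\cup\{i\})\le\sum_{j\in J}e^{zd_j(X\cup\{i\})}$, since this sum is at least $1$.

Draw $i$ uniformly from all $m$ voters. By (1), each column in $J$ has its deficit lowered with probability at least $1/2$. Hence
$$\mathrm E\,\Phi(X\cup\{i\})\le\frac{1+e^{-z}}2\,\Phi(X)=e^{-s(z)}\Phi(X).$$
Since $\mathrm E\,a_i=s(z)$, Jensen's inequality shows that $a_i+\ln\Phi(X\cup\{i\})$ has mean at most $\ln\Phi(X)$. For $i\in X$, this quantity is at least $\ln\Phi(X)$. So some $i\notin X$ satisfies the claim, and therefore the minimizer does. ❑

**Theorem 2.4** *There is a deterministic polynomial-time algorithm that, for every $r\in[0,1]$ and every $r$-balanced instance of Optimal-Weighted-Lobbying, finds a successful set of price at most*
$$\mu\cdot T_r(\mathrm{LP}/\mu,\ \lambda),\qquad\text{where }\lambda=1+\ln n.$$
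*In particular, the price is always at most $\mathrm{OPT}+2\sqrt{\mu\lambda\,\mathrm{OPT}}+2\mu\lambda$. For unit prices, it is at most $\mathrm{OPT}+\sqrt{2\lambda\,\mathrm{OPT}}+2\lambda$.*

**Proof.** First fix $z$, and write $s=s(z)$. Put $\tau_i=(1-e^{-a_i})/(1-e^{-z})$, so that $\tau_i\le1$ exactly when $a_i\le z$. Since $x$ is feasible,
$$\overline G(q)=1+\sum_je^{zd_j}\prod_{i\in N_j}\big(1-q_i(1-e^{-z})\big)\le(n+1)\exp\Big(z\sum_{i:\,\tau_i>1}x_i\Big).$$
If $\tau_i\le1$, then $q_i(1-e^{-a_i})=\tau_i(1-e^{-zx_i})$. By (2), such a voter contributes at most $z\tau_ix_i$ to the last sum in Lemma 2.2. The other voters contribute nothing to it. Lemmas 2.3 and 2.2 now give, for the output $X$,
$$\sum_{i\in X}a_i\le\sum_{i\in Y}a_i+\ln G(Y)\le\ln(n+1)+\sum_{i=1}^mz\tau_ix_i.\tag{3}$$
Since $a_i\ge rs$, we have $z\tau_i=a_i\psi(a_i)/\psi(z)\le a_iA_r(z)$.

The algorithm makes at most $2m$ choices. It evaluates the quantities it compares to within $1/(20m)$, which adds at most $0.2$ to (3). Multiplying by $\mu/s$ and using $\ln(n+1)\le\lambda-0.3$, we obtain
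$$\mathit{price}(X)\le A_r(z)\,\mathrm{LP}+\mu(\lambda-0.1)/s(z).\tag{4}$$

We run Figure 1 for every $z'$ such that $s(z')\ge1/(2m)$ and $s(z')=(1-\frac1{10\lambda})^h\ln2$ for some integer $h\ge1$, and we keep the cheapest result. There are $O(\lambda\log2m)$ runs, and polynomially many bits of precision suffice for each.

Now consider any $z>0$. If $s(z)\ge1/m$, then some run has $z'\le z$ and $s(z')\ge(1-\frac1{10\lambda})s(z)$. By (4) and the monotonicity of $A_r$, that run pays at most $A_r(z)\mathrm{LP}+\mu\lambda/s(z)$. If $s(z)<1/m$, this bound exceeds the price of all voters together. Taking the infimum over $z$ proves the first claim. The other two follow from Lemma 2.1. ❑

**Corollary 2.5** *For $r,\epsilon\in(0,1]$, the $r$-balanced instances can be approximated within $1+\epsilon$ in time $m^{O(\lambda/(r\epsilon^2))}$ times a polynomial. In particular, the unit-price problem has a quasipolynomial-time approximation scheme.*

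**Proof.** If $\mathrm{OPT}\ge9\mu\lambda/\epsilon^2$, then Theorem 2.4 gives ratio $1+\epsilon$. Otherwise an optimal set has at most $9\lambda/(r\epsilon^2)$ voters. So we also try all sets of at most that size. ❑

The greedy algorithm of [EHRS07] has no guarantee like that of Theorem 2.4. For unit prices, it repeatedly buys a row with the most zeros in columns of positive deficit. Given $g,h\ge1$, create $3^i$ columns of color $c$ and level $i$, for each $c\in\{1,2,3\}$ and $1\le i\le h$. The rows are as follows:

- For each color, there are $gh$ rows whose zeros are the columns of the other two colors.
- For each level, there are $g$ rows whose zeros are the columns of that level.
- There is one row of all ones.

Every deficit is $g$, and $g\le\mathrm{OPT}\le2g$. While levels $1,\dots,i$ remain unsatisfied, a row of level $i$ offers $3^{i+1}$ useful zeros and a color row offers only $3^{i+1}-3$. So the greedy algorithm buys all $gh$ level rows. Its ratio is at least $h/2=\Omega(\log n)$, however large $g$ is.

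### 2.3 A Ratio that Does Not Depend on the Prices

When OPT is far below $\mu$, property (1) is of no use. Indeed, a set cover instance with $m$ sets becomes a lobbying instance if we add $m+1$ prohibitively expensive voters whose entries make every deficit equal to one. Hence no ratio $(1-\epsilon)\ln n$ is possible in general unless $\mathrm P=\mathrm{NP}$ [DS14].

The lower-order term can still be improved. For set cover, Cygan et al. [CKPW08] stop the greedy algorithm early and finish exactly. To do this with arbitrary deficits, we first round $x$.

**Theorem 2.6** *For each constant $C$, there is a deterministic polynomial-time algorithm that approximates Optimal-Weighted-Lobbying within $\ln n-\ln\ln n-C$ for all sufficiently large $n$.*

**Proof.** Let $b=\lceil e^{C+3}\ln n\rceil$ and $\beta=\ln(n/b)$. For large $n$, we have $\beta\ge3$. If $\mathrm{LP}=0$, we buy the support of $x$. Otherwise, put $q_i=\min\{1,\beta x_i\}$ and $D(X)=\sum_jd_j(X)$.

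Consider a column that has deficit $d\ge1$ once the voters with $q_i=1$ are bought. When the other voters are sampled according to $q$, the number $S$ of further zeros bought in this column has mean at least $\beta d$. If $d=1$, the expected remaining deficit is at most $e^{-\beta}$. If $d\ge2$, it is at most
$$\mathrm E\,4^{d-1-S}\le4^{d-1}e^{-3\beta d/4}\le e^{-\beta}.$$
Thus $G'=1+D/b$ satisfies $\overline{G'}(q)\le2$. The function $\overline{G'}$ can be evaluated column by column by dynamic programming.

Let $Y=\mathrm{Round}(G',q,a)$ with $a_i=p_i/\mathrm{LP}$. Lemma 2.2 and (2) give $\mathit{price}(Y)/\mathrm{LP}+\ln G'(Y)\le\beta+1$, where the slack $1-\ln2$ absorbs numerical error. Hence
$$\mathit{price}(Y)\le(\beta+1-\ln G'(Y))\,\mathrm{OPT}.$$

While the total deficit exceeds $b$, we buy a voter with the least price per unit of deficit removed. The unbought members of an optimal set would remove the entire deficit. So, as in [EHRS07, Lemma 2.1], a step from total deficit $D$ to $D'$ costs at most $\mathrm{OPT}\cdot(D-D')/D$. All steps but the last therefore cost at most $\mathrm{OPT}\cdot\ln G'(Y)$ together, and the last costs at most OPT.

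For the resulting set $X$, only $\prod_j(d_j(X)+1)\le2^b$ deficit vectors remain reachable. Dynamic programming over the voters finds a cheapest completion in polynomial time, and it costs at most OPT. The overall ratio is at most $\beta+3\le\ln n-\ln\ln n-C$. ❑

## 3 On the Optimality of the Threshold Function

### 3.1 Two Lower Bounds

By the randomized Exponential Time Hypothesis (ETH) we mean that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. Our second lower bound uses this hypothesis. By Corollary 2.5, that bound cannot be an NP-hardness result unless NP has quasipolynomial-time algorithms.

**Theorem 3.1** *Fix rational numbers $r\in(0,1]$ and $\epsilon\in(0,1)$.*

1. *There is a $\xi>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given an $r$-balanced instance and a number $k\ge n^\xi$, distinguishes*
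$$\mathrm{OPT}\le\mu k\qquad\text{from}\qquad\mathrm{OPT}>\mu\,T_r\big(k,(1-\epsilon)\ln n\big).$$
2. *Fix a rational $\kappa>0$. Under the randomized ETH, no randomized polynomial-time algorithm, given an $r$-balanced instance, distinguishes*
$$\mathrm{OPT}\le\kappa\mu\ln n\qquad\text{from}\qquad\mathrm{OPT}>(1-\epsilon)R_r(\kappa)\cdot\kappa\mu\ln n.$$

Before proving this theorem, we compare it with Theorem 2.4.

**Corollary 3.2** *Fix a rational $r\in[0,1]$, and consider $r$-balanced instances.*

1. *Let $c<\sqrt{4-2r}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees the price $\mathrm{OPT}+c\sqrt{\mu\,\mathrm{OPT}\ln n}+O(\mu\ln n)$.*
2. *Fix $\kappa>0$. On instances with $\mathrm{OPT}\le\kappa\mu\ln n$, the price $(1+o(1))R_r(\kappa)\cdot\kappa\mu\ln n$ is achievable in polynomial time. Under the randomized ETH, $R_r(\kappa)$ cannot be replaced by a smaller constant.*

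**Proof.** The algorithmic claim follows from Theorem 2.4 and the homogeneity of $T_r$. For $r>0$, the lower bounds follow from Theorem 3.1 and part 3 of Lemma 2.1, where an irrational $\kappa$ is approximated from below. For $r=0$, apply them with a small positive $r'$, noting that $R_{r'}(\kappa)\ge\psi(r'\ln2)R_0(\kappa)$. ❑

### 3.2 A Reduction from Projection Games

We reduce from $\delta$-expanding projection games, which are defined in Appendix A. Testing several edges at a common vertex follows the set cover reductions of Feige [Fei98] and Moshkovitz [Mos15]. The intended solution will meet every deficit exactly, whereas in a no-instance every solution will be subject to random fluctuations. The same contrast underlies the hardness of discrepancy proved by Charikar, Newman, and Nikolov [CNN11].

The following lemma, proved in Appendix B, links such fluctuations to $T_r$. The two binomial variables in it are independent.

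**Lemma 3.3** *Fix $r\in(0,1]$, $\kappa>0$, and $\epsilon\in(0,1)$. There are an integer $Q\ge2$ and constants $\eta\in(0,1/2)$ and $C$ such that the following holds for all sufficiently large $K$. Let $1\le\lambda\le rK/\kappa$, and let $t,u$ be nonnegative integers with $rt+u\le T_r(rK,\lambda)$. Then there is a $\theta\in\Theta=\{1/Q,\dots,(Q-1)/Q\}$ such that, for every integer $t'\in[(1-\eta)t,t]$,*
$$\mathrm{Prob}\big[\theta(t-t')+\mathrm{Bin}(t',\theta)+\mathrm{Bin}(u,\tfrac12)\le\theta K-1\big]\ \ge\ K^{-C}e^{-(1+\epsilon)\lambda}.$$

Fix $r$, $\kappa$, and $\epsilon$, take $Q$ and $\eta$ from this lemma, and write $R=R_r(\kappa)$. Let $\delta>0$ be so small that
$$Q(\sqrt{\delta'}+\delta)\le\eta/4,\qquad\text{where }\delta'=(1+2R)\delta^{1/3}.\tag{5}$$
Implied constants in the rest of this section depend only on these parameters. Let a $\delta$-expanding game with graph $(U,W,E)$, alphabets $\Sigma$ and $\Gamma$, and projections $\pi_e$ be given.

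**Stars, slots, and sites.** Let $\Lambda$ be a common multiple of the numbers $\deg(w)^{Q-1}$, $w\in W$. For each $w\in W$ and each $Q$-tuple of edges at $w$, with repetitions allowed, create $\Lambda/\deg(w)^{Q-1}$ *stars*. Each of these stars has $Q$ *slots*, which carry the edges of the tuple. In a uniformly random star, any two slots carry a random wedge.

There are $K=Q\Lambda|E|$ slots in all, and each edge is carried by $Q\Lambda$ of them. A slot *belongs to* the left endpoint of its edge. So $K/|U|\ge2$ slots belong to each $v\in U$. We also give each $v$ its own $K/|U|$ *sites*.

**Voters.** For each site $\sigma$ and each $a\in\Sigma$, there is a *label voter* $(\sigma,a)$ of price $r$. Let $M=K|\Sigma|$ be their number. We add $M^3$ *dummy voters*, each of price $1+(1-r)/M^2$. Then $\mu=1$, and the instance is $r$-balanced.

**Referenda.** For $\theta\in\Theta$, a random *$\theta$-column* is generated as follows.

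1. For each $v\in U$, assign the sites of $v$ to the slots of $v$ by a uniformly random bijection.
2. Independently for each star and each $\gamma\in\Gamma$, *mark for $\gamma$* a uniformly random set of $\theta Q$ of the star's slots. The voter $(\sigma,a)$ gets a zero exactly if the slot of $\sigma$ is marked for $\pi_e(a)$, where $e$ is the edge in that slot.
3. Give zeros to a uniformly random set of dummy voters, of the size that makes the column's deficit equal to $\theta K$.

The size required in step 3 differs from $M^3/2$ by at most $2M$. The instance has $n$ independent columns, including at least $\lfloor n/Q\rfloor$ many $\theta$-columns for each $\theta\in\Theta$. We will choose $\Lambda$ and $n$ at the end.

**Lemma 3.4** *If the game has value $1$, then $\mathrm{OPT}\le rK$.*

**Proof.** Let $(f,g)$ satisfy all edges, and buy $(\sigma,f(v))$ for each site $\sigma$ of each $v$. In a star at $w$, the labels of all $Q$ bought voters project to $g(w)$. So exactly $\theta Q$ of them have a zero in a $\theta$-column. Summing over the stars gives $\theta K$ zeros. ❑

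### 3.3 Why Cheap Sets of Voters Fail

Now suppose that the game has value at most $\delta$. Put $\lambda=(1-\epsilon)\ln n$, and assume that $K$ is large and that $1\le\lambda\le rK/\kappa$. Fix a set $X$ of price at most $T_r(rK,\lambda)$, consisting of $t$ label voters and $u$ dummy voters. Then
$$rt+u\le T_r(rK,\lambda)\le rKR,\qquad\text{and so}\qquad t+u\le RK.$$

Step 1 partitions the label voters of $X$ into *classes*. Two voters are in the same class if their sites are assigned to the same star and their labels project to the same $\gamma$. In each class, choose a slot that supplies the most members, and call it the *leading slot*. Members supplied by other slots are *strays*.

**Lemma 3.5** *With probability at least $1/2$, there are at most $\eta t/2$ strays.*

**Proof.** Let $L_\sigma=\{a:(\sigma,a)\in X\}$ be the *list* of $\sigma$. Two slots of a star, with edges $e,e'$ and sites $\sigma,\sigma'$, *collide* if $\pi_e(L_\sigma)\cap\pi_{e'}(L_{\sigma'})\ne\emptyset$. If we delete the voters of the shorter list in every colliding pair, then each class is left with at most one supplying slot. So the number of strays is at most the sum of $\min\{|L_\sigma|,|L_{\sigma'}|\}$ over all colliding pairs.

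Take two fixed positions in a random star, and consider the resulting tuple $(e,\sigma,e',\sigma')$. We compare it with the experiment in which $(e,e')$ is a random wedge and $\sigma,\sigma'$ are independent uniform sites of its left endpoints. The only difference is that the actual sites are distinct when the endpoints coincide. Hence each outcome is at most twice as likely as in this experiment, which we now analyze.

Label each $v\in U$ by a random member of the list of a random site of $v$. Independently, label each $w\in W$ by taking a random edge at $w$, drawing a label for its left endpoint in the same way, and projecting it. An empty list yields an arbitrary label. For $h\ge1$, the expected fraction of satisfied edges is at least $h^{-2}$ times the probability of a collision between two lists of length at most $h$. The mean list length is $t/K\le R$. By Markov's inequality, with $h=\delta^{-1/3}$,
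$$\mathrm{Prob}[\text{collision}]\le h^2\delta+2R/h=\delta'.$$

Let $\alpha_i$ be the fraction of sites whose lists have length at least $i$. By expansion, both lists have length at least $i$ with probability at most $\alpha_i^2+\delta\alpha_i$. Therefore
$$\mathrm E\big[\min\{|L_\sigma|,|L_{\sigma'}|\}\cdot\mathbf 1_{\text{collision}}\big]\le\sum_{i\ge1}\min\{\alpha_i^2+\delta\alpha_i,\ \delta'\}\le(\sqrt{\delta'}+\delta)\sum_{i\ge1}\alpha_i=(\sqrt{\delta'}+\delta)\frac tK.$$
There are $K/Q$ stars, each with $\binom Q2$ pairs of slots. Including the factor of two, the expected number of strays is at most $Q(\sqrt{\delta'}+\delta)t$. By (5), this is at most $\eta t/4$, and Markov's inequality completes the proof. ❑

**Lemma 3.6** *For some $\theta\in\Theta$, the set $X$ leaves a positive deficit in a random $\theta$-column with probability at least $K^{-O(1)}n^{-1+\epsilon^2}$.*

**Proof.** Take $\theta$ from Lemma 3.3, and condition on an outcome of step 1 with at most $\eta t/2$ strays. Let $Z$ be the number of zeros among the label voters of $X$.

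Consider a class with $c_1$ members from its leading slot and $c_2\le(Q-1)c_1$ strays. Let $I$ indicate that the leading slot is marked for the symbol $\gamma$ of the class. These indicators have mean $\theta$, and the markings of different classes are independent. Given $I$, any other slot of the star is marked for $\gamma$ with probability $\theta-(I-\theta)/(Q-1)$. So the conditional expectation of the number of zeros in the class is
$$\theta(c_1+c_2)+\omega(I-\theta),\qquad\text{where }\omega=c_1-\frac{c_2}{Q-1}\ge\max\{0,c_1-c_2\}.$$
Let $t'$ be the sum of $\lfloor\omega\rfloor$ over all classes. Then $(1-\eta)t\le t'\le t$.

For every convex function $F$ and independent copies $I_1,I_2,\dots$ of $I$,
$$\mathrm E\,F\big(\omega(I-\theta)\big)\ \ge\ \mathrm E\,F\big(\lfloor\omega\rfloor(I-\theta)\big)\ \ge\ \mathrm E\,F\Big(\sum_{i=1}^{\lfloor\omega\rfloor}(I_i-\theta)\Big).$$
The first inequality holds because $y\mapsto\mathrm E\,F(y(I-\theta))$ is convex and is minimized at $0$. The second is Jensen's inequality, since the sum, if nonempty, is the average of the variables $\lfloor\omega\rfloor(I_i-\theta)$. Apply Jensen's inequality conditionally on all the indicators, and then apply the displayed inequalities one class at a time. This shows that, for every convex $F$,
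$$\mathrm E\,F(Z)\ge\mathrm E\,F(Z_0),\qquad\text{where }Z_0=\theta(t-t')+\mathrm{Bin}(t',\theta).$$

Let $B$ be an independent $\mathrm{Bin}(u,\frac12)$ variable, and take $F(y)=\mathrm E\max\{0,\theta K-y-B\}$. Since $Z\ge0$,
$$K\cdot\mathrm{Prob}[Z+B<\theta K]\ \ge\ \mathrm E\,F(Z)\ \ge\ \mathrm E\,F(Z_0)\ \ge\ \mathrm{Prob}[Z_0+B\le\theta K-1].$$
By Lemma 3.3, the right-hand side is at least $K^{-C}n^{-1+\epsilon^2}$.

Finally, whatever happens in steps 1 and 2, each 0-1 pattern on the $u=O(M)$ dummy voters of $X$ has probability at least
$$\Big(\frac{M^3/2-2M-u}{M^3}\Big)^u\ge2^{-u-1}.$$
So replacing $B$ by the actual number of dummy zeros loses at most a factor of two. By Lemma 3.5, removing the conditioning loses at most another factor of two. ❑

**Proof of Theorem 3.1.** At most $(m+1)^{RK}$ sets $X$ have price at most $T_r(rK,\lambda)$. By Lemma 3.6, the probability that any of them is successful is at most
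$$\exp\big(O(K\ln M)-n^{\epsilon^2}K^{-O(1)}\big).$$
Put $k=rK$. It follows that there is an integer constant $c$ with the following property. If the game has value at most $\delta$, $K$ is large, and
$$n\ge(K\ln M)^c\qquad\text{and}\qquad k\ge(1-\epsilon)\kappa\ln n,\tag{6}$$
then $\mathrm{OPT}>T_r(k,(1-\epsilon)\ln n)$ with probability at least $0.99$. If the game has value $1$, then $\mathrm{OPT}\le k$ by Lemma 3.4.

For part 1, take $\kappa=1$ and use the games of Fact A.1, made expanding by Lemma A.3. All vertices $w\in W$ have the same degree, so we may take $\Lambda=\deg(w)^{Q-1}$. Then $K$ is polynomial in the size of the game, and $M=O(K)$. Let $n=M^{2c}$. For large games, (6) holds and $k\ge n^{1/(4c)}$. The reduction takes polynomial time, which proves part 1.

For part 2, use the games of Fact A.2, again made expanding. Let $N$ be the size of the game. Choose the least admissible $\Lambda$ for which $K$ exceeds both $\ln N$ and a sufficiently large constant. Then $K\le\ln N+f(|E|)$ for a computable function $f$, and $\ln M\le2K$. Choose $n$ between $e^{k/\kappa}$ and $2e^{k/\kappa}$. Then (6) holds, $k\le\kappa\ln n$, and
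$$T_r\big(k,(1-\epsilon)\ln n\big)\ge(1-\epsilon)\,T_r(\kappa\ln n,\ln n)=(1-\epsilon)R_r(\kappa)\cdot\kappa\ln n.$$
The instance is built in time $f'(|E|)\,N^{O(1)}$ for a computable function $f'$. A polynomial-time distinguisher would therefore contradict Fact A.2. ❑

## 4 Conclusions

Erdélyi et al. [EHRS07] asked whether their logarithmic ratio for optimal weighted lobbying can be improved. In Section 2, we showed that the ratio can be made constant once the optimum is of order $\mu\log n$, and that it tends to one beyond that point. We also lowered the worst-case ratio to $\ln n-\ln\ln n-C$ for large $n$. In Section 3, we showed that the leading error term of our first algorithm is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that its guarantee for each budget $\kappa\mu\ln n$ is asymptotically optimal under the randomized ETH.

We have not determined the exact threshold for budgets of order $o(\mu\log n)$, nor the best lower-order term in the worst-case ratio. It also remains open whether our reduction can be made deterministic.

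## A Background on Projection Games

A *projection game* consists of a bipartite multigraph $(U,W,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. We require that there are no isolated vertices and that all left vertices, those in $U$, have the same degree. Labelings $f:U\to\Sigma$ and $g:W\to\Gamma$ *satisfy* the edge $e=(v,w)$ if $\pi_e(f(v))=g(w)$. The *value* of the game is the largest fraction of edges that can be satisfied simultaneously.

**Fact A.1 ([ALM+98, Raz98], see [Fei98])** *For each $\delta>0$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$, even if the alphabets have constant size and all vertices in $W$ have the same degree.*

**Fact A.2 ([GLR+24, Rao11])** *Assume the randomized ETH. For each $\delta>0$ and each computable $f$, no randomized algorithm distinguishes projection games of value $1$ from those of value at most $\delta$ in time $f(|E|)N^{O(1)}$, where $N$ is the size of the game.*

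Guruswami et al. [GLR+24, Theorems 1.2 and 1.3] prove this for binary constraint systems with some constant gap, parameterized by the number $h$ of variables. Their reduction is deterministic, and so it also applies to randomized algorithms. The form above follows by standard steps. First, replace the constraints on each pair of variables by $\lceil yh^2\rceil$ copies of their conjunction, where $y$ is their share of all constraints. This leaves at most $2h^2$ constraints and at least half of the gap. Then pass to the constraint-versus-variable game and repeat it in parallel a constant number of times. Rao's bound [Rao11] on the value of the repeated game does not depend on the alphabets.

A *random wedge* is a pair $(e,e')$, where $e$ is a uniformly random edge and $e'$ is a uniformly random edge with the same right endpoint. Its left endpoints $v$ and $v'$ are each uniform on $U$. We call a game *$\delta$-expanding* if
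$$\mathrm E[\varphi(v)\varphi(v')]\le\alpha^2+\delta\alpha$$
for every function $\varphi:U\to[0,1]$, where $\alpha$ is the mean of $\varphi$. The next lemma is a simple form of Moshkovitz's fortification [Mos14].

**Lemma A.3** *For fixed $\delta>0$, every projection game can be transformed in polynomial time into a $\delta$-expanding game of the same value. The new number of edges is polynomial in the old one, and all degrees in $W$ are multiplied by the same factor.*

**Proof.** Let $b=\lceil1/\delta\rceil$. The new left vertices are the tuples in $U^b$, with labels in $\Sigma^b$. For each tuple $(v_1,\dots,v_b)$, each $i$, and each old edge $e=(v_i,w)$, join the tuple to $w$ by an edge that applies $\pi_e$ to the $i$th coordinate of the label. For a fixed labeling of $W$, the coordinates can be optimized separately. So the value is unchanged.

Let $\varphi:U^b\to[0,1]$ have mean $\alpha$, and let $\varphi_i(v)$ be its conditional mean given $v_i=v$. The left endpoints of a new random wedge arise from those of an old one by planting each, independently, at a random coordinate of an otherwise random tuple. So the expectation to be bounded is $\mathrm E[\bar\varphi(v)\bar\varphi(v')]$, where $\bar\varphi=\frac1b\sum_i\varphi_i$. By the Cauchy–Schwarz inequality, it is at most
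$$\mathrm E\,\bar\varphi^2\le\frac1b\sum_i\mathrm E\,\varphi_i^2=\alpha^2+\frac1b\sum_i\mathrm{Var}\,\varphi_i.$$
The functions $\varphi_i(v_i)-\alpha$ are the projections of $\varphi-\alpha$ onto mutually orthogonal subspaces. Hence $\sum_i\mathrm{Var}\,\varphi_i\le\mathrm{Var}\,\varphi\le\alpha$. ❑

## B A Binomial Tail Estimate

We write $\mathrm{KL}(y\|y')=y\ln\frac y{y'}+(1-y)\ln\frac{1-y}{1-y'}$.

**Proof of Lemma 3.3.** Let $T=T_r(rK,\lambda)$ and $R=R_r(\kappa)$. Increasing $u$ only lowers the probability in question, so we may assume that $rt+u>T-1$. Lemma 2.1 and the bounds on $\lambda$ then give
$$rK<rt+u\le t+u\le RK.$$

We first choose the typical proportions of zeros in a failing column. For $z>0$, let $s=s(z)$ and
$$p=\theta_r(z),\qquad\tilde p=\frac{pe^{-z}}{1-p+pe^{-z}},\qquad\tilde q=\frac{e^{-z}}{1+e^{-z}}.$$
The continuous function $t\tilde p+u\tilde q-pK$ tends to $(rt+u-rK)/2>0$ as $z\to0$, and it is negative for large $z$. Fix $z$ with
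$$t\tilde p+u\tilde q=pK.\tag{7}$$
Since $1-p+pe^{-z}=e^{-rs}$, we have $\mathrm{KL}(\tilde p\|p)=rs-z\tilde p$. Likewise, $\mathrm{KL}(\tilde q\|\frac12)=s-z\tilde q$. By (7) and the definition of $T$,
$$t\,\mathrm{KL}(\tilde p\|p)+u\,\mathrm{KL}(\tilde q\|\tfrac12)=s(rt+u)-zpK\le s\big(T-rKA_r(z)\big)\le\lambda.\tag{8}$$

Next, we bound these proportions away from zero. Since $r/2\le p\le1/2$, both $\tilde p$ and $\tilde q$ lie between $re^{-z}/2$ and $e^{-z}$. So (7) gives $rK/2\le RKe^{-z}$. It follows that $p$, $\tilde p$, and $\tilde q$ all lie in $[c,1/2]$, where $c=r^2/(4R)$.

Now we pass from $p$ to $\theta$ and from $t$ to $t'$. Obtain $\theta$ by rounding $p$ to a multiple of $1/Q$, upward if $t\le K$ and downward otherwise. Let $\rho=t/t'$, with $\rho=1$ if $t=0$, and put $\tilde\theta=\theta-\rho(p-\tilde p)$. By (7) and the direction of rounding,
$$\theta(t-t')+t'\tilde\theta+u\tilde q=\theta K+(\theta-p)(t-K)\le\theta K.\tag{9}$$

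By taking $Q$ large and $\eta$ small, we make $\rho$ as close to $1$, and $(\tilde\theta,\theta)$ as close to $(\tilde p,p)$, as we wish. In particular, $\theta,\tilde\theta\in[c/2,3/4]$, and so $\theta\in\Theta$. By Taylor's theorem, $\mathrm{KL}(y\|y')=(y-y')^2H(y,y')$ for a positive continuous function $H$ on $(0,1)^2$. On $[c/2,3/4]^2$, the function $\ln H$ is uniformly continuous. Hence $Q$ and $\eta$ can be chosen, depending only on $c$ and $\epsilon$, so that
$$t'\,\mathrm{KL}(\tilde\theta\|\theta)=\rho\,t\,(p-\tilde p)^2H(\tilde\theta,\theta)\le(1+\epsilon)\,t\,\mathrm{KL}(\tilde p\|p).\tag{10}$$

Finally, let $j_1=\max\{0,\lfloor t'\tilde\theta\rfloor-1\}$ and $j_2=\max\{0,\lfloor u\tilde q\rfloor-1\}$. Since $t'\tilde\theta+u\tilde q=\Omega(K)$, at least one of these two terms is at least $1$ when $K$ is large. So (9) gives
$$\theta(t-t')+j_1+j_2\le\theta K-1.$$
It thus suffices to bound the probability that the two binomial variables equal $j_1$ and $j_2$. For $N\ge1$, we use the standard estimate
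$$\mathrm{Prob}[\mathrm{Bin}(N,y)=j]\ge\frac{e^{-N\,\mathrm{KL}(j/N\|y)}}{N+1}.$$
The case $N=0$ is trivial. For $N\le RK$ and $y\in[c/2,3/4]$, changing $j$ by at most $2$ within $[0,N]$ changes $N\,\mathrm{KL}(j/N\|y)$ by $O(\ln K)$. The probability is therefore at least
$$K^{-O(1)}\exp\big(-t'\,\mathrm{KL}(\tilde\theta\|\theta)-u\,\mathrm{KL}(\tilde q\|\tfrac12)\big).$$
By (8) and (10), this is at least $K^{-O(1)}e^{-(1+\epsilon)\lambda}$. ❑
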